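\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Halving Proof for the Benefit of Depth in ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the depth separation theorem of Amrami and Goldberg. It provides classification problems $f_1,f_2,\ldots$ in the plane such that (a) at any fixed depth, a ReLU network needs width exponential in $m$ to solve $f_m$; and (b) $m$ hidden layers of two units each are enough.

The problem $f_m$ is made of $m$ folds. Restricting the input to one half of an interval undoes one fold, and choosing the half by majority vote makes half of the nonlinear units in a layer linear. The proof counts neither the linear regions of the network nor the oscillations of the target.
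\end{abstract}

\section{Introduction}

We give an elementary proof that a deep, narrow multi-layer perceptron (MLP) with ReLU activations can do what a shallow one does only at exponential width. The statement is Theorem 1 of \citet{ag21}. Part (a) has the base $b$ that they obtain, and the network in part (b) is within their bounds of depth $m+2$ and width $4$.

\begin{theorem}[Depth Separation]
\label{thm:main}
There are functions $f_1,f_2,\ldots:\mathbb{R}^2\to\{-1,1\}$ with the following properties for all $m,d\geq 1$.
\begin{enumerate}
\item[(a)] \emph{[Shallow networks are wide]} Every ReLU MLP that solves $f_m$ with at most $d$ hidden layers has width at least $b^m$, where $b=2^{1/(2d)}>1$.
\item[(b)] \emph{[Deep networks can be narrow]} Some ReLU MLP with $m$ hidden layers, width $2$ and $6m+3$ parameters solves $f_m$.
\end{enumerate}
\end{theorem}

The contribution is the proof of (a). The usual elementary proofs bound the number of linear pieces of an arbitrary network, count the oscillations or corners of the target, and show that one piece cannot account for many of these. We replace the three steps by one observation: a function with a single kink is affine on one of the two halves of an interval. No partition into pieces is ever formed, and we never work out what $f_m$ looks like. The only labels we compute are three values of $f_1$.

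\section{Related Work}

\citet{ag21} prove Theorem~\ref{thm:main} using regular polygons. They bound the number of linear regions of a network through line arrangements, following \citet{raghu17}, and solve the polygons with the folding maps of \citet{montufar14}. \citet{malach19} apply a region count to self-similar sets.

The simplest earlier proof that we know is that of \citet{telgarsky15}; see also \citet{telgarsky16}. Our problems are his iterated tent maps in different coordinates, so the construction in (b) is his, as is the observation that a fold produces two compressed copies of a function. His argument has four lemmas: the number of pieces of a sum and of a composition, the number of pieces of a network, the error of a function with few pieces on alternating labels, and a formula for the iterates. The first two can be merged into a layer-by-layer bound of $(w+1)^d$ pieces at width $w$ \citep[see, e.g.,][]{holstermann23}, which leaves the three steps listed above. We use none of these statements. Counting does have the merit of also bounding the approximation error, which Theorem~\ref{thm:main} does not address.

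Our proof belongs to the restriction method of circuit complexity, where one restricts the input so that the circuit simplifies faster than the function it computes \citep{subbotovskaya61,hastad86}. \citet{mukherjee17} apply the method to ReLU gates on Boolean inputs. \citet{srv24} and \citet{safran26a} study the maximum function by restricting to a set on which the first layer is affine.

The closest argument is that of \citet{safran26b}, who separates every two adjacent depths in high dimension. He places exponentially many copies of a hard function in general position, passes to copies on which the first layer is affine, and recurses. The idea of passing to a copy is thus not new here. What we add is that, for Theorem~\ref{thm:main}, two copies on a line and a majority vote suffice, because the layer can be made affine a half at a time.

\section{Background}

\subsection{Affine and monotone functions}

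A map is \emph{affine} if it has the form $x\mapsto Mx+c$. A function of one real variable is \emph{monotone} if it is nondecreasing or nonincreasing. Both properties are preserved by composition. Affine functions $\mathbb{R}\to\mathbb{R}$ are monotone, and so is the ReLU function $\sigma(t)=\max\{0,t\}$.

\subsection{ReLU MLPs}

An MLP with $d$ hidden layers computes a real-valued function
\[
F=A_{d+1}\circ\sigma\circ A_d\circ\cdots\circ\sigma\circ A_1,
\]
where the $A_i$ are arbitrary affine maps and $\sigma$ acts on each coordinate. The coordinates of the $i$th application of $\sigma$ are the \emph{units} of layer $i$. The \emph{width} $w$ is the largest number of units in a layer. The MLP \emph{solves} $f$ if $\sign F=f$, where $\sign t$ is $1$ for $t>0$ and $-1$ otherwise.\footnote{Counting the last affine map and the sign as layers adds two to the depth. The network in (b) then has depth $m+2$, and (a) remains true, since a network of depth $d$ has at most $d$ hidden layers.}

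\subsection{Folding and zooming}

Let $I=[-1,1]$. The \emph{fold} is the map $T(x)=2|x|-1$, defined on all of $\mathbb{R}$. The two \emph{zooms}
\[
x\mapsto\frac{x+1}{2}\qquad\text{and}\qquad x\mapsto-\frac{x+1}{2}
\]
send $I$ onto its right half and its left half, respectively. Each of them cancels a fold:
\begin{equation}
\label{eq:undo}
T\Bigl(\pm\frac{x+1}{2}\Bigr)=|x+1|-1=x\qquad\text{for }x\in I.
\end{equation}
To \emph{zoom} an MLP with one input is to apply one of these two maps to that input. This only changes $A_1$, so the result is an MLP with the same layers and units.

\section{Main Proof}

\subsection{The problems $f_m$}

With $T^m$ denoting $T$ applied $m$ times, define
\[
f_m(x,y)=\sign T^m(x).
\]

\subsection{At bounded depth, $f_m$ needs exponential width.}

Fix $y=0$, and regard the problems and the networks as functions of $x\in I$. Call a unit \emph{straight} if its output is an affine function of $x$ on $I$, and \emph{bent} otherwise. A zoom maps $I$ affinely into $I$, so it keeps straight units straight. We need one lemma, whose proof is in Section~\ref{sec:lemma}.

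\begin{lemma}[Halving]
\label{lem:half}
In the first layer that has bent units, one of the two zooms straightens at least half of them.
\end{lemma}

Take an MLP of width $w$, with at most $d$ hidden layers, that solves $f_m$. Zoom it $m-1$ times, each time as Lemma~\ref{lem:half} directs, or arbitrarily if no unit is bent. By \eqref{eq:undo} each zoom cancels one fold, so the resulting network $G$ solves $f_1$ on $I$. Its labels at $x=-1,0,1$ are therefore $1,-1,1$, and $G$ is not monotone on $I$. This has two consequences.
\begin{itemize}
\item We have $w\geq2$, since otherwise $G$ is a composition of monotone functions.
\item Some unit is still bent, since otherwise $G$ is affine on $I$.
\end{itemize}

Let $k$ be the integer with $w<2^k\leq 2w$. After $k$ halvings a layer has at most $w/2^k<1$ bent units, that is, none. So $k$ zooms straighten the first layer, $k$ more straighten the second, and $kd$ zooms would straighten every unit. Hence $m-1<kd$, and
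\[
2^m\leq 2^{kd}\leq(2w)^d\leq w^{2d}.
\]
Thus $w\geq b^m$ with $b=2^{1/(2d)}$, which proves Theorem~\ref{thm:main}(a). \qed

\subsection{With $m$ layers, width two is enough.}

Since
\[
T(x)=2\sigma(x)+2\sigma(-x)-1,
\]
each fold costs one layer of two units. Explicitly, write $t=2u+2v-1$ and set
\[
A_1(x,y)=(x,-x),\qquad A_i(u,v)=(t,-t)\quad(2\leq i\leq m),\qquad A_{m+1}(u,v)=t.
\]
This MLP computes $T^m(x)$ at every point $(x,y)\in\mathbb{R}^2$. It has six parameters per hidden layer and three for the output, which proves Theorem~\ref{thm:main}(b). \qed

\section{Proof of Lemma~\ref{lem:half}}
\label{sec:lemma}

\emph{Proof:} All units in earlier layers are straight, so each bent unit of this layer outputs $\sigma(\alpha x+\beta)$ on $I$, for some $\alpha\neq0$ and $\beta$. This function is affine on each side of the point $-\beta/\alpha$, so it is affine on $[-1,0]$ or on $[0,1]$. Let the unit vote for such a half. Some half receives at least half of the votes, and the zoom onto it straightens every unit that voted for it. \qed

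\section{A Variant for Regular Polygons}

Theorem~\ref{thm:main} is now fully proved. We add that halving also applies to the problems chosen by \citet{ag21}, even though their labels change at most twice along any line. Let $P_m$ be a regular polygon with $2^{m+1}$ edges inscribed in the unit circle. Label its interior $1$ and all other points $-1$.

\begin{proposition}
If an MLP with $d\geq1$ hidden layers and width $w$ solves this problem, then $2^m\leq(4w)^d$.
\end{proposition}

\emph{Proof:} In place of $I$ we keep a closed arc of the circle. It starts as a semicircle between two vertices, spanning $2^m$ edges. Call a unit straight if it is affine on the convex hull of the current arc, and again let $w<2^k\leq2w$.

Suppose that the layers before layer $j$ are straight. On the hull, each unit of layer $j$ equals $\sigma(\ell)$ for some affine $\ell:\mathbb{R}^2\to\mathbb{R}$. For each nonconstant $\ell$, mark its zeros in the interior of the arc. A line meets a circle at most twice, so there are at most $2w<2^{k+1}$ marks. Bisect the arc $k+1$ times, always keeping a half whose interior contains at most half of the remaining marks. No interior mark survives. Each $\ell$ is then nonnegative on the whole arc or nonpositive on the whole arc, and hence also on its hull. So layer $j$ is straight.

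If $(k+1)d\leq m-1$, we can straighten all layers and end with an arc that joins two non-adjacent vertices $p,q$. The output $F$ is affine on the segment $pq$ and $F(p),F(q)\leq0$, so $F\leq0$ at the midpoint. But the midpoint is interior to $P_m$, a contradiction. Therefore $2^m\leq2^{(k+1)d}\leq(4w)^d$. \qed

\medskip
For $m>4d$, the resulting bound $w\geq 2^{m/d}/4$ is stronger than the bound $w\geq2^{m/(2d)}$ that Amrami and Goldberg derive from line arrangements.

\section{Conclusion}

Depth separation for ReLU MLPs follows from comparing two rates. Halving the input interval removes one fold from the problem and half of the bent units from a layer of the network. A layer of width $w$ can therefore account for at most $1+\log_2w$ folds, while each additional layer of width two supplies another.

\end{document}
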